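\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[letterpaper,margin=1in]{geometry}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\LF}{\mathrm{LF}}
\newcommand{\diam}{\mathrm{diam}}
\newcommand{\eps}{\epsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\title{Leapfrog re-embedding recovers noisy clusters\\ up to the optimal noise level}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Jiang, Tan and Vavasis proposed a clustering pipeline made of leapfrog distances, multidimensional scaling, spectral truncation and sum-of-norms (SON) clustering. They proved recovery for densities bounded below on disjoint compact supports and for Gaussian mixtures on the line, and they conjectured an extension to Gaussian mixtures in higher dimensions. We analyze the same pipeline for clusters of general shape in $\R^d$ perturbed by Gaussian noise. It recovers every label up to the information-theoretic noise threshold, with the sharp constant. The noiseless case of this result already contains their theorem on disjoint supports. Beyond the threshold, for small noise, the pipeline attains the optimal error exponent for any two clusters and for generic mixtures of Gaussians with a common spherical covariance. For such mixtures a single coordinate yields the whole cluster tree. This proves the conjecture in these cases for all $d\ge3$. The two-cluster result also holds for $d=2$ unless the sample size is triply exponential in the signal-to-noise ratio. If the leapfrog distances are capped, the optimal exponent holds in every dimension and for every configuration.
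\end{abstract}

\section{Introduction}

The task of clustering is to sort points $a_1,\dots,a_n\in\R^d$ into $K$ groups that reflect how they were generated. Sum-of-norms (SON) clustering, due to Pelckmans et al.~\cite{pel}, Hocking et al.~\cite{hoc} and Lindsten et al.~\cite{lin}, solves the convex problem
\begin{equation}\label{eq:son}
\min_{x_1,\dots,x_n}\ \frac12\sum_{i=1}^n\norm{x_i-a_i}^2+\lambda\sum_{i<j}\norm{x_i-x_j}
\end{equation}
and groups $i$ with $j$ when the optimizer has $x_i^*=x_j^*$. Chiquet et al.~\cite{chi} proved that the resulting partitions are nested in $\lambda$.

Recovery guarantees for \eqref{eq:son} ask for a generous separation. Consider spherical Gaussians with variance $\sigma^2$, smallest weight $p_{\min}$, and closest means at distance $2s$. Panahi et al.~\cite{pan} recover all labels when $s\gtrsim K\sigma\,\mathrm{polylog}(n)/p_{\min}$. Jiang, Vavasis and Zhai~\cite{jvz} let $n\to\infty$ and recover the points within distance $t$ of the means, under conditions that force $t<p_{\min}s/2$. There are also obstructions: \eqref{eq:son} cannot separate nearby balls \cite{dm1} and finds only convex clusters \cite{ngu}.

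Jiang, Tan and Vavasis~\cite{jtv} therefore apply \eqref{eq:son} to new coordinates $b_1,\dots,b_n$ computed from a shortest-path metric, the leapfrog distance. Their main theorem \cite[Theorem 7]{jtv} gives perfect recovery for a density that is bounded below on $K$ disjoint, compact, full-dimensional sets. Any amount of Gaussian noise violates this hypothesis, so the theorem does not cover the noisy half-moons and circles of their experiments. Their result for Gaussian mixtures \cite[Theorem 8]{jtv} is one-dimensional, and they conjecture a counterpart for $d>1$ \cite[Section 8]{jtv}.

We treat both settings in one model: compact clusters of general shape, plus Gaussian noise of size $\sigma$. For isotropic noise, let $2s$ be the smallest gap between clusters. The results are as follows.
\begin{enumerate}
\item The pipeline recovers all labels if $\sigma\sqrt{2\log n}\le(1-\eps)s$, and no method does if $\sigma\sqrt{2\log n}\ge(1+\eps)s$ (Theorems~\ref{thm:exact} and~\ref{thm:bayes}). The case $\sigma=0$ is \cite[Theorem 7]{jtv} with its density and volume assumptions removed.
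\item For any $t<s$ and small $\sigma$, it recovers all points within distance $t$ of the clusters, even as $n\to\infty$ and the samples overlap. This gives the optimal error exponent $s^2/(2\sigma^2)$, whatever the weights. We prove it for $d\ge3$, for any two clusters (Theorem~\ref{thm:overlap}) and for generic spherical Gaussian mixtures (Theorem~\ref{thm:gauss}). The first case extends to $d=2$ under a bound on $\log\log\log n$.
\item If leapfrog distances are capped at $4n\lambda$, the same conclusion holds for every $d$ and every configuration (Theorem~\ref{thm:overlap}).
\end{enumerate}

The argument in \cite{jtv} needs distances of order one between clusters. Once the samples overlap, distances within and between clusters both have order $n^{-1/d}$. The largest entries of the distance matrix then come from tail points, and these take part in the eigendecomposition. Section~\ref{sec:model} sets up the model, and Section~\ref{sec:lf} bounds the leapfrog distance, tails included. Section~\ref{sec:mds} recalls the embedding, and Section~\ref{sec:b} gives two deterministic theorems about it. Section~\ref{sec:rec} states the recovery results, and Section~\ref{sec:conc} lists what remains open. The proofs are in the appendices.

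We close the introduction with related work. The leapfrog distance is the Fermat distance with power two. Its limit for densities bounded below was found by Howard and Newman~\cite{hn}, Hwang et al.~\cite{hdh} and Groisman et al.~\cite{gjs}. It has been analyzed as a clustering tool for disjoint manifolds \cite{md} and under clutter noise \cite{cha}. Little et al.~\cite{lxs} prove cluster recovery by multidimensional scaling of Euclidean distances. Weighted versions of \eqref{eq:son} recover disjoint supports \cite{dm2} and partition trees \cite{cs}. For Gaussian mixtures, other algorithms are known to attain the optimal exponent, for example spectral clustering \cite{lzz}. Our contribution is to obtain the optimal threshold and exponent for the pipeline of \cite{jtv}, with nonconvex clusters allowed.

\section{From noisy coordinates to distances}\label{sec:model}

Fix $d\ge1$, $K\ge2$ and disjoint nonempty compact sets $S_1,\dots,S_K\subset\R^d$. As in \cite{jtv}, assume that any two points of $S_k$ are joined inside $S_k$ by a path of uniformly bounded length. Fix a probability measure $\nu$ with support $S=\bigcup_kS_k$ and positive definite matrices $\Sigma_1,\dots,\Sigma_K$. The data are
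\[
a_i=z_i+\sigma\,\Sigma_{y_i}^{1/2}\xi_i,\qquad i=1,\dots,n,\qquad 0\le\sigma\le1,
\]
where the $z_i\sim\nu$ and $\xi_i\sim N(0,I)$ are independent, and $y_i=k$ when $z_i\in S_k$. The true clusters are $C_k=\{i:y_i=k\}$. Put $w=\frac12\min_k\nu(S_k)$. The admissible densities of \cite{jtv} are examples with $\sigma=0$. Gaussian mixtures are the examples in which each $S_k$ is a point.

Define
\[
v_k(x)=\min_{z\in S_k}\norm{\Sigma_k^{-1/2}(x-z)},\quad v=\min_kv_k,\quad S_k(t)=\{v_k\le t\},\quad S(t)=\{v\le t\}.
\]
Let $s>0$ be the least $t$ at which two of the sets $S_k(t)$ meet, and let $s_*\ge s$ be the least $t$ at which $S(t)$ is connected. Let $V_k(t)=\{i:a_i\in S_k(t)\}$.

The cost of a chain of data points is the sum of its squared hop lengths. The leapfrog distance $\LF(a_i,a_j)$ is the least cost of a chain from $a_i$ to $a_j$. Put $u(x)=\min_i\norm{x-a_i}$. Chu, Miller and Sheehy~\cite{cms} proved that, for any finite data set and any data points $x,y$,
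\begin{equation}\label{eq:cms}
\LF(x,y)=4\inf_\gamma\int_\gamma u ,
\end{equation}
where $\gamma$ ranges over curves from $x$ to $y$ and the integral is by arc length. We use \eqref{eq:cms} to extend $\LF$ to all $x,y\in\R^d$.

Constants $c,C>0$ may depend on the model and on parameters declared fixed, but never on $n$ or $\sigma$. An event holds \emph{with high probability} (w.h.p.) if its probability tends to $1$ as $n\to\infty$, uniformly over the stated range of $\sigma$. Thus $\sigma$ may be fixed or may depend on $n$.

\section{Bounds on leapfrog distance under Gaussian noise}\label{sec:lf}

The results of Sections~\ref{sec:sep} and~\ref{sec:over} are proved in Appendix~\ref{app:lf}.

\subsection{Separated samples}\label{sec:sep}

\begin{lemma}\label{lem:sep}
Fix $0<t<s$. There is $\delta_0>0$ such that, for each fixed $\eps>0$, the following hold w.h.p.\ for $\sigma\sqrt{2\log n}\le t$. Every $a_i$ lies in $S_{y_i}((t+s)/2)$. Moreover $\LF(a_i,a_j)\le\eps$ if $y_i=y_j$, and $\LF(a_i,a_j)\ge\delta_0$ otherwise. For $\sigma=0$ the failure probability is at most $Ce^{-cn}$.
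\end{lemma}

\subsection{Overlapping samples}\label{sec:over}

Here $0<\sigma\le1$. Set
\[
\kappa=\frac1{2d\sigma^2},\qquad h(t)=n^{-1/d}e^{\kappa t^2}.
\]
Roughly, $h(t)$ is the spacing of the sample where $v=t$. The next two theorems show that it is also the cost of reaching that level.

\begin{theorem}\label{thm:up}
Fix $\eta>0$. W.h.p., $\LF(x,y)\le Ch(t+\eta)$ simultaneously for all $k$, all $t\ge0$ and all $x,y\in S_k(t)$.
\end{theorem}

\begin{theorem}\label{thm:low}
Fix $t,\eta>0$. W.h.p., every chain of data points that starts in $S(t+\eta)$ and whose polygonal line leaves $S(t+2\eta)$ costs at least $c\min\{h(t),\log^{-2}n\}$.
\end{theorem}

Tail points will affect the embedding only through their mean square distance to $S$.

\begin{lemma}\label{lem:tail}
Fix $\eta>0$ and let $T^2=\frac1n\sum_i\LF(a_i,S)^2$. W.h.p., $T\le Ch(\eta)$ if $d\ge3$, and $T\le Ch(\eta)\log\log n$ if $d=2$.
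\end{lemma}

\subsection{Tree structure for a mixture of Gaussians}\label{sec:tree}

Call the model a \emph{generic spherical mixture} if $S_k=\{\mu_k\}$ and $\Sigma_k=I$ for all $k$, and the distances $\norm{\mu_k-\mu_l}$, $k<l$, are distinct. The weights are arbitrary. Let the minimum spanning tree of the means have edge lengths $2t_1<\dots<2t_{K-1}$, so that $t_1=s$ and $t_{K-1}=s_*$.

Let $f$ be the density of $a_i$, and let $F(x,y)=\inf_\gamma\int_\gamma f^{-1/d}$ be the continuum Fermat distance. If the $j$th tree edge joins $\mu_a$ and $\mu_b$, give it the new length $\ell_j=F(\mu_a,\mu_b)$. Let $D_{kl}$ be the resulting path metric on the tree. The following is proved in Appendix~\ref{app:tree}.

\begin{theorem}\label{thm:fermat}
For a generic spherical mixture with $d\ge2$, as $\sigma\to0$,
\[
\ell_j=e^{\kappa(t_j^2+o(1))},\qquad 0\le D_{kl}-F(\mu_k,\mu_l)\le e^{o(\kappa)},
\]
and minimizing curves between the means stay in $S(s_*+o(1))$.
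\end{theorem}

The additive error is negligible even compared with the shortest edge.

\section{From distances back to coordinates}\label{sec:mds}

Let $\rho$ be a pseudometric on $\{1,\dots,n\}$. In the pipeline, $\rho_{ij}=\LF(a_i,a_j)$. Choose a \emph{base point} $o$ and form
\[
G_{ij}=\tfrac12(\rho_{oi}^2+\rho_{oj}^2-\rho_{ij}^2).
\]
Let $\gamma_1,\gamma_2,\dots$ be the eigenvalues of $G$ in order of decreasing magnitude, with orthonormal eigenvectors $q_1,q_2,\dots$. The pipeline solves \eqref{eq:son} with $a_i$ replaced by
\[
b_i=\big(|\gamma_1|^{1/2}q_1(i),\dots,|\gamma_L|^{1/2}q_L(i)\big)\in\R^L .
\]
The matrix in \cite{jtv} is $-2G$ with $o=1$, and the factor only rescales $\lambda$. As there, $L$ is set by a threshold. The pipeline \emph{at scale $\delta$} keeps the eigenvalues of magnitude greater than $nw\delta^2/4$ and uses $\lambda=\delta/(4n)$.

\section{Properties of the new coordinates}\label{sec:b}

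This section is deterministic, and its proofs are in Appendix~\ref{app:b}. Disjoint index sets $V_1,\dots,V_K$ with union $V$ are \emph{$\eps$-cores} if
\[
|V_k|\ge wn,\qquad \max_{i,j\in V_k}\rho_{ij}\le\eps\quad\text{for all }k,\qquad \frac1n\sum_{m=1}^n\rho(m,V)^2\le\eps^2 .
\]
Individual points outside $V$ may be very remote. No eigengap is assumed.

\begin{theorem}\label{thm:mds}
Let $V_1,\dots,V_K$ be $\eps$-cores at mutual distance at least $\delta>0$. Let $R\ge\delta$ satisfy $\rho_{oj}\le R$ for all $j\in V$, and suppose $100\,\eps R\le w^{3/2}\delta^2$. Then, at scale $\delta$:
\begin{enumerate}
\item[(a)] $\norm{b_i-b_j}\le w\delta/8$ whenever $i,j$ lie in the same core;
\item[(b)] for $k\ne l$ there are $i\in V_k$ and $j\in V_l$ with $\norm{b_i-b_j}\ge\delta/2$;
\item[(c)] if $o\in V$, then $L\le K-1$.
\end{enumerate}
\end{theorem}

The hypothesis on $\eps R$ fails when the distances between cores have very different sizes. The next theorem handles that situation when the cores form a tree.

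\begin{theorem}\label{thm:line}
Let $D$ be the path metric of a tree on $\{1,\dots,K\}$ with positive edge lengths satisfying $\ell_j\le\theta\ell_{j+1}$ for $j<K-1$. Let $V_1,\dots,V_K$ be $\eps$-cores with $o\in V$, $\eps\le\theta\ell_1$, and $|\rho_{ij}-D_{kl}|\le\eps$ for all $i\in V_k$, $j\in V_l$. Take $L=1$. If $\theta$ is small enough in terms of $w$, then
\begin{enumerate}
\item[(a)] $|b_i-b_j|=O(\rho_{ij})$ for all $i$ and all $j\in V$;
\item[(b)] $|b_i-b_j|=(1+O(\theta))D_{kl}$ for $i\in V_k$, $j\in V_l$, $k\ne l$.
\end{enumerate}
The implied constants depend only on $w$.
\end{theorem}

\section{Recovery of noisy clusters by sum-of-norms clustering}\label{sec:rec}

A family of disjoint index sets is \emph{recovered} if each set lies in one SON cluster and these clusters are distinct. We use the following criterion of \cite{jvz}, which rests on \cite{chi} and appears as \cite[Theorem 6]{jtv}. The other theorems of this section are proved in Appendix~\ref{app:rec}.

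\begin{theorem}[\cite{jvz,jtv}]\label{thm:son}
Apply \eqref{eq:son} to arbitrary points $b_1,\dots,b_n$. An index set $U$ lies in one cluster if $\norm{b_i-b_j}\le\lambda|U|$ for all $i,j\in U$. Indices $i,j$ lie in different clusters if $\norm{b_i-b_j}>2(n-1)\lambda$.
\end{theorem}

In particular, under the hypotheses of Theorem~\ref{thm:mds} the pipeline at scale $\delta$ recovers the cores.

\subsection{Perfect recovery of nonconvex clusters with noise}

\begin{theorem}\label{thm:exact}
Fix $0<t<s$. There is $\delta>0$ such that, w.h.p.\ for $\sigma\sqrt{2\log n}\le t$, the pipeline at scale $\delta$ with any base point has $L\le K-1$ and returns exactly $C_1,\dots,C_K$. For $\sigma=0$ the failure probability is at most $Ce^{-cn}$.
\end{theorem}

\subsection{Recovery of overlapping clusters}

\begin{theorem}\label{thm:overlap}
Fix $0<t<s$. In each case below there are $\sigma_0>0$ and a deterministic $\delta=\delta(n,\sigma)$ such that the conclusion holds w.h.p.\ for $0<\sigma\le\sigma_0$.
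\begin{enumerate}
\item[(a)] Suppose $t^2<2s^2-s_*^2$. Suppose also that $d\ge3$, or that $d=2$ and $\log\log\log n\le t^2/(4\sigma^2)$. Then the pipeline at scale $\delta$, with any base point in $S(t)$, has $L\le K-1$ and recovers $V_1(t),\dots,V_K(t)$.
\item[(b)] With no condition on $d$, $s_*$ or the base point, the pipeline at scale $\delta$ applied to $\rho=\min\{\LF,\delta\}$ recovers $V_1(t),\dots,V_K(t)$.
\end{enumerate}
\end{theorem}

Part (a) allows every $t<s$ when $s_*=s$. This is so for any two clusters, whatever their shapes, weights and covariances. It is also so for equal spherical Gaussians at the vertices of a regular simplex.

\medskip\noindent{\bf Remark.} The base point $a_1$ used in \cite{jtv} lies in $S(t)$ except with probability at most $\Prob(\norm{\xi_1}>t/\sigma)$. To remove this exception, list first a data point with the most neighbors within a small fixed radius. By pigeonhole it has at least $cn$ neighbors. All neighbors of a point outside $S(t)$ lie outside $S(t/2)$, and for small $\sigma_0$ there are w.h.p.\ fewer than $cn$ such points.

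\subsection{Recovery of a mixture of Gaussians from one coordinate}

For generic means no comparison between $s$ and $s_*$ is needed, and varying $\lambda$ reveals every level of the cluster tree.

\begin{theorem}\label{thm:gauss}
Consider a generic spherical mixture with $d\ge3$. Fix levels
\[
0<\tau_1<t_1<\tau_2<t_2<\dots<\tau_{K-1}<t_{K-1}.
\]
For each fixed, sufficiently small $\sigma>0$, the following holds with probability tending to $1$ as $n\to\infty$. Take $L=1$ and any base point in $S(\tau_1)$. For each $j$ there is a $\lambda$ at which the pipeline recovers the $K+1-j$ groups of data points lying in the connected components of $S(\tau_j)$. In particular it recovers $V_1(\tau_1),\dots,V_K(\tau_1)$, where $\tau_1<s$ is arbitrary.
\end{theorem}

\subsection{Optimality}

When $V_1(t),\dots,V_K(t)$ are recovered, only points with $\sigma\norm{\xi_i}>t$ can be misclustered. Their expected fraction is $\exp(-(1+o(1))t^2/(2\sigma^2))$ as $\sigma\to0$. The usual comparison with the Bayes classifier shows that the limit $t\uparrow s$ cannot be improved.

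\begin{theorem}\label{thm:bayes}
Fix $t>s$. There is $c>0$ with the following property. Let $0<\sigma\le1$ and $M=cne^{-t^2/(2\sigma^2)}$. With probability at least $1-K!\,e^{-M/4}$, any given labeling rule, even one that knows the model, makes more than $M$ errors under every permutation of the labels.
\end{theorem}

If $\sigma\sqrt{2\log n}\ge t'>s$, then choosing $t\in(s,t')$ gives $M\ge cn^{1-(t/t')^2}\to\infty$. So the threshold in Theorem~\ref{thm:exact} is sharp.

\section{Conclusion and open questions}\label{sec:conc}

After leapfrog re-embedding, unweighted SON clustering achieves perfect recovery under asymptotically as much Gaussian noise as any method can tolerate. Beyond that threshold it has the optimal error exponent in the cases covered by Theorems~\ref{thm:overlap} and~\ref{thm:gauss}.

The conjecture of \cite{jtv} is not settled here for every mixture. Without the cap, our results for overlapping samples omit two cases. The first is $d=2$ with $\sigma$ fixed and $n\to\infty$, because of the factor $\log\log n$ in Lemma~\ref{lem:tail}. The second is $K\ge3$ with $t^2\ge2s^2-s_*^2$, when the model is not a generic spherical mixture. In addition, $\sigma_0$ is not explicit, and for $\sigma>0$ we do not prove exponentially small failure probabilities. As in \cite{jtv}, we show that suitable tuning parameters exist but do not select them from the data.

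\appendix

\section{Proofs of the leapfrog bounds}\label{app:lf}

For $\sigma>0$ write $f=\sum_kf_k$, where $f_k$ is the contribution of label $k$. Fix $\eta>0$. By compactness, $\nu\{z'\in S_k:\norm{\Sigma_k^{-1/2}(z'-z)}\le\eta\}\ge c$ for all $z\in S_k$. Also $1\le\sigma^{-d}\le Ce^{\eta^2/(2\sigma^2)}$. Integrating the Gaussian kernel against $\nu$ gives
\begin{equation}\label{eq:dens}
nf_k(x)\ge c\,h(v_k(x)+\eta)^{-d},\qquad nf(x)\le C\,h(v(x)-\eta)^{-d}\ \text{ if }v(x)\ge\eta .
\end{equation}
The functions $v_k$ and $v$ are Lipschitz, and $u$ is $1$-Lipschitz.

\subsection{Proof of Lemma~\ref{lem:sep}}

We use the classical fact that a rescaled Gaussian sample fills the unit ball. Put $r=\sigma\sqrt{2\log n}\le t$ and $\hat\xi_i=\xi_i/\sqrt{2\log n}$, so that $a_i=z_i+r\Sigma_{y_i}^{1/2}\hat\xi_i$. Fix a small $\zeta>0$. A union bound gives $\max_i\norm{\hat\xi_i}\le1+\zeta$ w.h.p.

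For fixed $z\in S_k$ and $\norm p<1$, one sample has label $k$ and has $(z_i,\hat\xi_i)$ within $\zeta$ of $(z,p)$ with probability at least $cn^{-\norm p^2}$. So w.h.p.\ some sample does. Apply this to a finite $\zeta$-net of such pairs. None of these events involves $\sigma$.

On these events, $S_k(r+t\zeta)$ contains all points of label $k$, and $u\le C\zeta$ on it. Any two of its points are joined inside it by a curve of length at most $C$. Both constants are independent of $\zeta$. By \eqref{eq:cms}, distances within a cluster are at most $\eps$ once $\zeta$ is small. If also $t\zeta\le(s-t)/2$, a chain between different labels must hop between two of the disjoint compact sets $S_k((t+s)/2)$. Let $\delta_0$ be the square of their least distance.

For $\sigma=0$ we need only that finitely many fixed sets of positive $\nu$-measure contain some $z_i$. This fails with probability at most $Ce^{-cn}$. \qed

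\subsection{Proof of Theorem~\ref{thm:up}}

Constants in this proof do not depend on $t$. W.h.p.\ each $S_k(\eta)$ contains a data point. We show that on this event, apart from an event of vanishing probability,
\begin{equation}\label{eq:goal}
\LF(x,y)\le Ct\,h(t+2\eta)\qquad\text{for all }t\in\{\eta,2\eta,\dots\},\ x,y\in S_k(t-\eta).
\end{equation}
For arbitrary $t\ge0$, rounding up then gives the bound $C(1+t)h(t+4\eta)$ on $S_k(t)$. This is at most $Ch(t+5\eta)$, because $1+t\le Ce^{2\kappa\eta t}$. Replacing $\eta$ by $\eta/5$ proves the theorem.

Take $k$ and $t$ as in \eqref{eq:goal}. Put $W=S_k(t)$, $h=h(t+\eta)$ and $\tilde u=\min\{u,\diam\,W\}$. Then $\diam\,W\le Ct$, and $u=\tilde u$ on $W$ whenever $W$ contains a data point. Any two points of $W$ are joined by a polygonal line in $W$ with at most $C$ segments: go straight to $S_k$, and follow a path in $S_k$ by chords short enough to stay in $S_k(\eta)$. Such a line has length at most $Ct$.

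If $h\ge t$, then $u\le Ch$ on $W$ and \eqref{eq:goal} follows. Since $h\ge n^{-1/d}e^{t^2/(2d)}$, the remaining values satisfy $t\le C\sqrt{\log n}$. It suffices to bound the failure probability for each of them by $Cn^{-c}$.

Each $x\in W$ lies in an ellipsoid of volume at least $ct^d$ contained in $W$. Shrinking it toward $x$ shows that $B(x,\varrho)\cap W$ has volume at least $c\varrho^d$ for $\varrho\le\diam\,W$. By \eqref{eq:dens},
\begin{equation}\label{eq:void}
\Prob(\tilde u(x)>\varrho)\le e^{-c(\varrho/h)^d}\qquad(x\in W,\ \varrho>0).
\end{equation}
There is an $h$-net of $W$ with at most $Cnt^d$ points. Hence, except with probability $C/n$,
\begin{equation}\label{eq:crude}
\sup_W\tilde u\le2h\log^2n .
\end{equation}

\emph{Case $h\ge n^{-1/(2d)}$.} Then $\kappa(t+\eta)^2\ge(\log n)/(2d)$. Since $\kappa\ge1/(2d)$,
\[
h(t+2\eta)/h\ge e^{2\kappa\eta(t+\eta)}\ge e^{\eta\sqrt{\log n}/d}\ge\log^2n
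\]
for large $n$. So \eqref{eq:crude} gives \eqref{eq:goal}.

\emph{Case $h<n^{-1/(2d)}$.} Let $I\subset W$ be a segment. By \eqref{eq:void}, $\E\int_I\tilde u\le Cth$. The covariance of $\tilde u(x)$ and $\tilde u(x')$ is the integral over $\varrho,\varrho'>0$ of the covariance of the events $\{\tilde u(x)>\varrho\}$ and $\{\tilde u(x')>\varrho'\}$. If $\varrho+\varrho'<\norm{x-x'}$, the two balls are disjoint and this covariance is nonpositive, since $(1-p-p')^n\le(1-p)^n(1-p')^n$. Otherwise we bound it by \eqref{eq:void}. Thus
\[
\mathrm{Var}\int_I\tilde u\le|I|\iint2(\varrho+\varrho')\,e^{-c(\max\{\varrho,\varrho'\}/h)^d}\,d\varrho\,d\varrho'\le Cth^3 .
\]
By Chebyshev's inequality, $\int_I\tilde u\le Cth$ except with probability $Ch\le Cn^{-1/(2d)}$.

Take a $(\log n)^{-2}$-net of $W$ of polylogarithmic size, and one polygonal line for each pair of net points. A union bound over the segments gives $\LF\le Cth$ between net points, except with probability $Cn^{-c}$. For large $n$, the segment from $x\in S_k(t-\eta)$ to its nearest net point lies in $W$. By \eqref{eq:crude}, the integral of $u$ along it is at most $2h$. This proves \eqref{eq:goal}. \qed

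\subsection{Proof of Theorem~\ref{thm:low}}

This is a path-counting argument of the kind usual in first-passage percolation. Put $\hat h=\min\{h(t),\log^{-2}n\}$ and $\omega=\alpha\hat h$, where $\alpha>0$ is chosen below. Suppose a chain as in the statement costs at most $\omega$. Its hops have length $o(1)$. After erasing loops, it therefore has a subchain of distinct points in $\{v>t+\eta\}$ whose ends are at distance at least a constant $c_1>0$. By Cauchy--Schwarz, this subchain has $m\ge c_1^2/\omega$ hops.

On $\{v>t+\eta\}$ we have $nf\le C\hat h^{-d}$ by \eqref{eq:dens}. Bound the indicator of $\{\text{cost}\le\omega\}$ by $e^{\theta(\omega-\text{cost})}$ and integrate one point at a time. The expected number of $m$-hop chains of distinct points in this region with cost at most $\omega$ is at most
\[
ne^{\theta\omega}\big(C\hat h^{-d}(\pi/\theta)^{d/2}\big)^m .
\]
Choose $\theta=C_2\hat h^{-2}$ so that the bracket equals $1/e$. The sum over $m\ge c_1^2/\omega$ is at most $2n\exp((C_2\alpha-c_1^2/\alpha)/\hat h)$. For small $\alpha$ this is at most $2ne^{-\log^2n}$. \qed

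\subsection{Proof of Lemma~\ref{lem:tail}}

Note that $v(a_i)\le\sigma\norm{\xi_i}$ and $2\kappa\sigma^2=1/d$. Theorem~\ref{thm:up} and the inequality $(x+y)^2\le\frac54x^2+5y^2$ give
\[
\LF(a_i,S)^2\le Ch(\sigma\norm{\xi_i}+\eta/3)^2\le Ch(\eta)^2e^{5\norm{\xi_i}^2/(4d)} .
\]
For $d\ge3$ the last factor is integrable and does not involve $\sigma$. The law of large numbers finishes this case.

Let $d=2$. Choose $R_0$ with $S(1)\subset B(0,R_0)$, and $c_0\in(0,1)$, such that the following holds whenever $\norm x\ge R_0$. Each function $Q=\norm{\Sigma_k^{-1/2}(\cdot-z)}^2$ with $z\in S_k$ has outward radial derivative at least $c_0\norm x$ at $x$, and satisfies $Q\le Q(x)$ on $B(0,c_0\norm x)$. Let $a_i'$ be the projection of $a_i$ onto the closed ball $B(0,R_0)$.

We have $v(a_i')\le\min\{\sigma\norm{\xi_i},C\}$. For a small fixed $\zeta>0$, it follows that $(v(a_i')+\zeta)^2\le(1-\zeta)\sigma^2\norm{\xi_i}^2+\eta^2$. Theorem~\ref{thm:up} gives $\LF(a_i',S)^2\le Ch(\eta)^2e^{(1-\zeta)\norm{\xi_i}^2/2}$. These terms have average at most $Ch(\eta)^2$ w.h.p.

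It remains to bound $\LF(a_i,a_i')$ when $\norm{a_i}>R_0$. W.h.p.\ $B(0,R_0)$ contains a data point, and then
\[
\LF(a_i,a_i')\le4Y_i,\qquad Y_i=\int_{[a_i',a_i]}\hat u,\qquad \hat u(x)=\min\{u(x),2\norm x\}.
\]
Let $\norm x\ge R_0$. By convexity of each $Q$, we have $f\ge f(x)$ on the convex hull of $x$ and $B(0,c_0\norm x)$. This hull meets $B(x,\varrho)$ in area at least $c\varrho^2$ for $\varrho\le2\norm x$. Using the other $n-1$ points, we get $\Prob(\hat u(x)>\varrho\mid a_i)\le e^{-cnf(x)\varrho^2}$. Hence $\E[\hat u(x)^2\mid a_i]\le C/(nf(x))$.

On $[a_i',a_i]$, the bound on the radial derivative gives $f(x)\ge f(a_i)e^{c\norm{a_i}(\norm{a_i}-\norm x)}$. By Minkowski's inequality, $\E[Y_i^2\mid a_i]\le C/(nf(a_i)\norm{a_i}^2)$. Therefore
\[
\E\big[Y_i^2;\ R_0<\norm{a_i}\le\log n\big]\le\frac Cn\int_{R_0<\norm x\le\log n}\frac{dx}{\norm x^2}\le\frac{C\log\log n}n .
\]
W.h.p.\ all $\norm{a_i}\le\log n$. By Markov's inequality, w.h.p.\ $\frac1n\sum_iY_i^2\le(\log\log n)^2/n$. Since $1/n\le h(\eta)^2$, the lemma follows. \qed

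\section{Proof of the tree structure (Theorem~\ref{thm:fermat})}\label{app:tree}

Here $v(x)=\min_j\norm{x-\mu_j}$, and $f^{-1/d}$ lies between two constant multiples of $\sigma e^{\kappa v^2}$. So $F$ comes from a smooth complete Riemannian metric, and minimizing geodesics exist. Let $\gamma$ be one from $\mu_k$ to $\mu_l$, where $k\ne l$.

Let $ab$ be the longest edge on the tree path from $k$ to $l$, and let $2t$ be its Euclidean length. Deleting it splits the vertices into $A\ni k,a$ and $B\ni l,b$. By the cut property of minimum spanning trees, $ab$ is the unique shortest pair between $A$ and $B$. Let $v_A$ and $v_B$ be the distances to the two sets of means.

\emph{Step 1: the highest level reached.} Following the tree path gives $F(\mu_k,\mu_l)\le C\sigma e^{\kappa t^2}$. Since $v$ is $1$-Lipschitz, a curve from $\mu_k$ that reaches $v=t'$ costs at least $c\sigma\zeta e^{\kappa(t'-\zeta)^2}$ for each $\zeta\in(0,t')$. Hence $v\le t+o(1)$ on $\gamma$. Let $x_0$ be the last point of $\gamma$ with $v_A=v_B$. Then $v(x_0)\ge t$, so $F(\mu_k,\mu_l)=e^{\kappa(t^2+o(1))}$. This proves the first and last assertions of the theorem.

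Both $v_A(x_0)$ and $v_B(x_0)$ are at most $t+o(1)$. By uniqueness of $ab$, the point $x_0$ tends to the midpoint $p$ of $\mu_a$ and $\mu_b$. After $x_0$ we have $v=v_B$ on $\gamma$.

\emph{Step 2: $\gamma$ passes within $o(1)$ of $\mu_b$.} Translate so that $\mu_b=0$. Every third mean has $\norm{\mu_j-p}>t$. Otherwise it would be closer than $2t$ to both $\mu_a$ and $\mu_b$, against the cut property. Hence $\norm{x-\mu_j}>\norm x$ for $x\in[0,p]$. Choose $\beta\in(0,t)$ so that, on the closed $\beta$-neighborhood $Z$ of $[0,p]$,
\[
\norm{x-\mu_j}\ge\norm x+\beta\qquad(j\ne a,b).
\]
Fix $0<\zeta<\beta/3$. For small $\sigma$, the last point $x_1$ of $\gamma$ with $\norm{x_1-p}\le\zeta$ comes after $x_0$. Follow $\gamma$ from $x_1$ until it first meets $\partial Z$ or the sphere $\norm x=\zeta$. It must meet one of them, since $\mu_l$ is either $0$ or outside $Z$.

On this arc, $\norm x=v_B(x)\le t+o(1)$ and $\norm{x-p}\ge\zeta$. By the parallelogram law, for small $\sigma$,
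\[
\norm{x-\mu_a}^2-\norm x^2=2t^2+2\norm{x-p}^2-2\norm x^2\ge\zeta^2 .
\]
So every other mixture component is smaller than component $b$ by a factor $Ce^{-c\kappa}$. With $\phi=-\frac1d\log f$, this gives $\nabla\phi(x)=2\kappa x+o(1)$ uniformly on the arc.

In Euclidean arc length the geodesic equation is $x''=(\nabla\phi)^\perp$, where $\perp$ denotes the component orthogonal to $x'$. As in the virial identity of mechanics,
\[
\langle x,x'\rangle'=1+2\kappa\norm{x^\perp}^2+o(1)\ge\tfrac12+2\kappa\norm{x^\perp}^2\ge2\sqrt\kappa\,\norm{x^\perp}.
\]
Since $|\langle x,x'\rangle|\le C$, the integral of $\norm{x^\perp}$ over the arc is at most $C/\sqrt\kappa$. The direction $x/\norm x$ moves at speed $\norm{x^\perp}/\norm x^2\le\norm{x^\perp}/\zeta^2$, so it changes by $o(1)$ in total.

The arc thus stays within $o(1)$ of the segment from $0$ to $tx_1/\norm{x_1}$. Hence it stays within $2\zeta+o(1)<\beta$ of $[0,p]$. It cannot meet $\partial Z$, so it reaches $\norm x=\zeta$. Since $\zeta$ is arbitrary, Step 2 is proved. By symmetry, $\gamma$ also passes within $o(1)$ of $\mu_a$.

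\emph{Step 3: additivity.} If the tree path has at least two edges, one of $a,b$ is an interior vertex $m$ of the path. The detour from $\gamma$ to $\mu_m$ costs at most $e^{o(\kappa)}$, so
\[
F(\mu_k,\mu_l)\ge F(\mu_k,\mu_m)+F(\mu_m,\mu_l)-e^{o(\kappa)} .
\]
Induction on the number of edges gives $F(\mu_k,\mu_l)\ge D_{kl}-e^{o(\kappa)}$. The bound $F(\mu_k,\mu_l)\le D_{kl}$ is the triangle inequality. \qed

\section{Derivation of the properties of the new coordinates}\label{app:b}

\subsection{Structure of $G$}

The following bound has no term in $\rho_{ij}^2$. This is why a second moment of the tails suffices.

\begin{lemma}\label{lem:row}
For all $i,j,m$, we have $|G_{im}-G_{jm}|\le2\rho_{ij}(\rho_{oj}+\rho_{om})$.
\end{lemma}

\begin{proof}
We have
\[
2(G_{im}-G_{jm})=(\rho_{oi}^2-\rho_{oj}^2)-(\rho_{im}^2-\rho_{jm}^2)=(\rho_{oi}^2-\rho_{im}^2)-(\rho_{oj}^2-\rho_{jm}^2).
\]
Factor the differences of squares. The four distances sum to at most $2(\rho_{ij}+2\rho_{oj}+\rho_{om})$, so
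\[
|G_{im}-G_{jm}|\le\min\{\rho_{ij},\rho_{om}\}(\rho_{ij}+2\rho_{oj}+\rho_{om}).
\]
Bound the minimum by $\rho_{om}$ in the first term and by $\rho_{ij}$ in the other two.
\end{proof}

Let $V_1,\dots,V_K$ be $\eps$-cores, and let $R\ge\eps$ satisfy $\rho_{oj}\le R$ on $V$. The root mean square of $\rho_{om}$ is at most $R+\eps\le2R$. Writing $g_i$ for row $i$ of $G$, Lemma~\ref{lem:row} gives
\begin{equation}\label{eq:row}
\norm{g_i-g_j}\le6R\sqrt n\,\rho_{ij}\qquad\text{for all $i$ and all $j\in V$}.
\end{equation}
As in the proof of \cite[Theorem 4]{jtv}, we pass to coordinates through the equation $\gamma_mq_m(i)=\langle g_i,q_m\rangle$. With Bessel's inequality it yields
\begin{equation}\label{eq:lip}
\norm{b_i-b_j}\le\norm{g_i-g_j}/|\gamma_L|^{1/2}.
\end{equation}

Suppose $o\in V$. Choose one representative in each core, with $o$ among them. Let $\pi m$ be the representative of a core nearest to $m$, and set $\bar G_{ij}=G_{\pi i,\pi j}$. The root mean square of $\rho_{m,\pi m}$ is at most $2\eps$. By \eqref{eq:row}, replacing $i$ by $\pi i$ changes $G$ by at most $12nR\eps$ in Frobenius norm. By Lemma~\ref{lem:row}, then replacing $j$ by $\pi j$ changes each entry by at most $4R\rho_{j,\pi j}$. Hence
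\begin{equation}\label{eq:frob}
\norm{G-\bar G}_F\le20nR\eps .
\end{equation}
The matrix $\bar G$ has at most $K$ distinct rows, and row $o$ is zero. So its rank is at most $K-1$.

\subsection{Proof of Theorem~\ref{thm:mds}}

The hypotheses give $\eps\le\delta/100$. For $i,j$ in one core, \eqref{eq:row} and \eqref{eq:lip} give $\norm{b_i-b_j}\le12R\eps/(\sqrt w\,\delta)\le w\delta/8$. This is (a).

For (b), let $p=\one_{V_k}/|V_k|-\one_{V_l}/|V_l|$. Its entries sum to zero, so
\[
p^TGp=-\tfrac12\sum_{i,j}p_ip_j\rho_{ij}^2\ge\delta^2-\eps^2 .
\]
Also $\norm p^2\le2/(wn)$, and the discarded eigenvalues have magnitude at most $nw\delta^2/4$. Therefore
\[
\Big\lVert\sum_ip_ib_i\Big\rVert^2=\sum_{m\le L}|\gamma_m|\langle p,q_m\rangle^2\ge p^TGp-\frac{\delta^2}2\ge\frac{\delta^2}4 .
\]
So the centroids of the two embedded cores are at least $\delta/2$ apart, and so is some pair of their points.

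For (c), Weyl's inequality for singular values and \eqref{eq:frob} give $|\gamma_K|\le20nR\eps\le nw\delta^2/5$. This is below the threshold. \qed

\subsection{Proof of Theorem~\ref{thm:line}}

Rescale so that $\ell_{K-1}=1$. We may then take $R=2$. Say $o\in V_1$. Let $J$ be the set of tree vertices separated from vertex $1$ by the longest edge. Let $I=\{m:\pi m\in\bigcup_{p\in J}V_p\}$, so that $|I|\ge wn$. For $i\in V_k$ and $m\in V_p$,
\begin{equation}\label{eq:treeG}
G_{im}=\tfrac12(D_{1k}^2+D_{1p}^2-D_{kp}^2)+O(\eps).
\end{equation}
This is $1+O(\theta)$ if $k,p\in J$, and $O(\theta)$ otherwise. With \eqref{eq:frob}, we get $\norm{G-\one_I\one_I^T}_F=O(\theta n)$. By the Weyl and Davis--Kahan inequalities, $\gamma_1=(1+O(\theta))|I|$ and, for a suitable choice of sign,
\[
\big\lVert q_1/\sqrt{\gamma_1}-\one_I/|I|\big\rVert=O(\theta/\sqrt n).
\]
Now (a) follows from \eqref{eq:row} and \eqref{eq:lip}.

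For (b), let $i\in V_k$ and $j\in V_l$ with $k\ne l$. Then $\eps\le\theta D_{kl}$. By \eqref{eq:row},
\[
b_i-b_j=\frac{\langle g_i-g_j,q_1\rangle}{\sqrt{\gamma_1}}=\frac1{|I|}\sum_{m\in I}(G_{im}-G_{jm})+O(\theta D_{kl}).
\]
By Lemma~\ref{lem:row}, replacing $m$ by $\pi m$ changes the average by $O(\eps)$. By \eqref{eq:treeG}, up to an error $O(\theta D_{kl})$, the number $b_i-b_j$ is therefore a weighted average over $p\in J$ of
\[
\tfrac12(D_{1k}-D_{1l})(D_{1k}+D_{1l})-\tfrac12(D_{pk}-D_{pl})(D_{pk}+D_{pl}).
\]
Up to the same error, this expression equals
\begin{itemize}
\item $\pm1$ if exactly one of $k,l$ is in $J$, and then $D_{kl}=1+O(\theta)$;
\item $D_{1k}-D_{1l}$ if $k,l\in J$;
\item $D_{pl}-D_{pk}$ if $k,l\notin J$, and this number is the same for all $p\in J$.
\end{itemize}
In the last two cases the main term is a sum, with signs $\pm1$, of the edge lengths on the path from $k$ to $l$. The longest of these edges dominates, so the sum has magnitude $(1+O(\theta))D_{kl}$. \qed

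\section{Derivation of the recovery results}\label{app:rec}

\subsection{Perfect recovery (proof of Theorem~\ref{thm:exact})}

Take $\delta=\delta_0$ from Lemma~\ref{lem:sep}. Put $R=\max\{\delta,(\diam\,S(s))^2\}$ and $\eps=w^{3/2}\delta^2/(100R)$. By Chernoff's bound, all $|C_k|\ge wn$ except with probability $Ce^{-cn}$. On the event of Lemma~\ref{lem:sep}, the sets $C_k$ are then $\eps$-cores that cover all indices. They are at mutual distance at least $\delta$, and all leapfrog distances are at most $R$. Apply Theorems~\ref{thm:mds} and~\ref{thm:son}. \qed

\subsection{Overlapping clusters (proof of Theorem~\ref{thm:overlap})}

Choose $t'$ and $\eta>0$ with $t+\eta<t'$ and $t'+2\eta<s$. For part (a), also require
\begin{equation}\label{eq:room}
(t+\eta)^2+(s_*+\eta)^2<2t'^2 ,
\end{equation}
which is possible because $t^2+s_*^2<2s^2$.

If $\sigma\sqrt{2\log n}\le t'$, use the preceding proof with $t'$ in place of $t$. It applies equally to $\min\{\LF,\delta\}$. The true clusters are recovered, and $V_k(t)\subset C_k$ by Lemma~\ref{lem:sep}.

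Now let $\sigma\sqrt{2\log n}>t'$. Then $\kappa<(\log n)/(dt'^2)$, so $h(t+\eta)\le n^{-c}$. Put $V_k=V_k(t)$. For small $\sigma_0$, w.h.p.\ all $|V_k|\ge wn$. By Theorem~\ref{thm:up}, each $S_k(t)$ has leapfrog diameter at most $Ch(t+\eta)$. A polygonal line between two different sets $S_k(t)$ must leave $S(t'+2\eta)$. By Theorem~\ref{thm:low}, the $V_k$ are at mutual distance at least
\[
\delta:=c\min\{h(t'),\log^{-2}n\}.
\]

(a) Each $a_m$ is within leapfrog distance $\LF(a_m,S)+Ch(t+\eta)$ of $V$. For $d=2$ the hypothesis says $\log\log n\le e^{\kappa t^2}$, and we have $h(\eta)e^{\kappa t^2}\le h(t+\eta)$. So in both cases Lemma~\ref{lem:tail} shows that the $V_k$ are $\eps$-cores with $\eps=Ch(t+\eta)$.

The connected set $S(s_*)$ is the union of the $K$ compact sets $S_k(s_*)$. By Theorem~\ref{thm:up}, its leapfrog diameter is at most $Ch(s_*+\eta)$. A single hop within $S(t)$ costs at most $C$. We may therefore take $R=C\min\{h(s_*+\eta),1\}\ge\delta$. By \eqref{eq:room},
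\[
\frac{\eps R}{\delta^2}\le C\,\frac{h(t+\eta)h(s_*+\eta)}{h(t')^2}+Ch(t+\eta)\log^4n\le Ce^{-c\kappa}+Cn^{-c}\log^4n .
\]
This is at most $w^{3/2}/100$ for small $\sigma_0$ and large $n$. Apply Theorems~\ref{thm:mds} and~\ref{thm:son}.

(b) The function $\rho=\min\{\LF,\delta\}$ is a pseudometric. Take $R=\delta$ and $\eps=w^{3/2}\delta/100$. The diameter of each $V_k$ is at most $(Ce^{-c\kappa}+Cn^{-c}\log^2n)\delta$. This is at most $\eps$ for small $\sigma_0$ and large $n$. For small $\sigma_0$, w.h.p.\ the fraction of points outside $S(t)$ is at most $w^3/10^4$, and each of them has $\rho(m,V)\le\delta$. So the $V_k$ are $\eps$-cores, and the same two theorems apply. \qed

\subsection{Mixture of Gaussians (proof of Theorem~\ref{thm:gauss})}

We use the following case of \cite[Theorem 2.3 and Corollary 2.4]{gjs}. Draw $n$ independent points from a continuous positive density $g$ on a closed ball $\Omega\subset\R^d$, and fix $x,y$ in its interior. Then $n^{1/d}$ times the leapfrog distance between the sample points nearest to $x$ and $y$ converges in probability to $c_d\inf_{\gamma\subset\Omega}\int_\gamma g^{-1/d}$. The infimum is over curves from $x$ to $y$, and $c_d\in(0,\infty)$ depends only on $d$.

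Apply this to the data in a ball $\Omega\supset S(s_*+4)$, conditioning on their number. The normalizing factor $\int_\Omega f$ cancels. For small fixed $\sigma$, the restriction to $\Omega$ affects neither side of the limit. For the continuum distance this follows from Theorem~\ref{thm:fermat}. For chains, Theorem~\ref{thm:up} bounds the optimal cost by $Ch(s_*+1)$, whereas by Theorem~\ref{thm:low} leaving $\Omega$ costs at least $ch(s_*+2)$ for large $n$. Hence $\rho:=n^{1/d}\LF/c_d$, evaluated at the data points nearest to $\mu_k$ and $\mu_l$, converges in probability to $F(\mu_k,\mu_l)$. Running the pipeline on $\rho$ only rescales $\lambda$.

Fix $\eta>0$ with $\tau_j+\eta<t_j$ for all $j$. Put $V_k=V_k(\tau_1)$ and $\eps=Ce^{\kappa(\tau_1+\eta)^2}$. As in the preceding proof, Theorem~\ref{thm:up} and Lemma~\ref{lem:tail} show that the $V_k$ are $\eps$-cores for $\rho$ with probability tending to $1$. The limit above and Theorem~\ref{thm:fermat} give $|\rho_{ii'}-D_{kl}|\le\eps$ for all $i\in V_k$ and $i'\in V_l$, after enlarging $C$. The ratios $\eps/\ell_1$ and $\ell_j/\ell_{j+1}$ tend to $0$ with $\sigma$. So Theorem~\ref{thm:line} applies for small $\sigma$.

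Fix $j$. The components of $S(\tau_j)$ correspond to the components of the forest formed by the $j-1$ shortest tree edges. By Theorem~\ref{thm:up}, each has $\rho$-diameter at most $Ce^{\kappa(\tau_j+\eta)^2}$, which is $o(\ell_j)$ as $\sigma\to0$. Each also contains a core. Hence each group has at least $wn$ points, and by Theorem~\ref{thm:line}(a) its embedded diameter is at most $w\ell_j/4$ for small $\sigma$.

Cores in different groups have $D_{kl}\ge\ell_j$. By Theorem~\ref{thm:line}(b), their embedded points are at least $\ell_j/2$ apart. Apply Theorem~\ref{thm:son} with $\lambda=\ell_j/(4n)$. \qed

\subsection{Optimality (proof of Theorem~\ref{thm:bayes})}

Let $\beta(x)=1-\max_kf_k(x)/f(x)$, and let $\bar\beta=\E\beta(a_1)$ be the Bayes error. Choose $k\ne l$ and a point of $S_k(s)\cap S_l(s)$, and put $\eta=(t-s)/2$. On a fixed ball around that point, $v_k,v_l\le s+\eta$. By \eqref{eq:dens},
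\[
\bar\beta\ge\int\min\{f_k,f_l\}\ge2ce^{-t^2/(2\sigma^2)}
\]
for a suitable $c>0$. Thus $M\le n\bar\beta/2$.

Fix a labeling rule and a permutation, and let $N$ be the number of errors. Given the data and the output of the rule, the true labels are independent, and point $i$ is mislabeled with probability at least $\beta(a_i)$. Hence
\[
\E e^{-N}\le\big(1-(1-e^{-1})\bar\beta\big)^n\le e^{-5n\bar\beta/8}.
\]
Markov's inequality gives $\Prob(N\le M)\le e^{-n\bar\beta/8}\le e^{-M/4}$. A union bound over the $K!$ permutations completes the proof. \qed

\end{document}
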